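# CoMET Attains the Minimax Prediction Rate for Sparse Low-Rank Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressed mixed-effects tensor (CoMET) model of Sarkar, Khare and Srivastava combines a randomly compressed random-effects covariance with Horseshoe priors on the CP factors of the fixed-effect tensor. Its existing guarantee concerns a simplified model with no CP structure, a known error variance, truncated priors, fewer tensor entries than observations, and vanishing random-effects covariates. We bound the prediction risk of the posterior that CoMET actually samples, which proves the authors' conjecture that the risk also decays under the CP prior. The mode lengths may be nearly exponential in the sample size $N$, and the errors may be non-Gaussian and arbitrarily dependent. When the true factors have $s$ nonzero entries and the modes have length $p$, polynomially larger than $s$, the risk is of order $s\log(p)/N$, plus an additive cost for the fitted rank and the compression dimensions. A matching lower bound shows that this rate is minimax. It is attained without tempering and without knowing the sparsity, the rank or the noise level.

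**Keywords:** Horseshoe prior; minimax rate; misspecified covariance; mixed-effects model; tensor decomposition

## 1 Introduction

Repeated measurements with tensor covariates lead to mixed models in which both the mean and the covariance are high-dimensional. The CoMET model (Sarkar et al., 2026) makes posterior sampling feasible by compressing the covariance with random projections and giving the mean a low-rank CP form. The resulting likelihood is misspecified, and the prior is a heavy-tailed distribution on a nonlinear parametrization. We show that the posterior nevertheless predicts at the minimax rate for sparse low-rank tensors.

The closest result is Theorem 3.1 of Sarkar et al. (2026), which extends the vector-covariate theorem of Sarkar et al. (2025). It states that the prediction risk is $o(1)$ when the number of tensor entries is $o(N)$. The CP prior is replaced there by an entrywise prior, the error variance is known, and the local scales and compressed covariance factors are restricted to compact sets. The variance of the random-effects covariates must also tend to zero polynomially fast. The authors conjecture that the risk decays under the CP prior too, and they leave a bound in terms of the rank open.

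Other posterior rates for tensor regression concern independent observations. Suzuki (2015) obtains the rate $K_0\sum_dp_d/N$, up to a logarithm, for rank $K_0$ and mode lengths $p_d$. He uses Gaussian factors, a known variance and a prior that penalizes the rank exponentially. Guhaniyogi et al. (2017) and Guhaniyogi (2017) study multiway shrinkage priors, and Banerjee et al. (2021) survey further work, including that of Ghosh and Ghosal on Tucker models.

For mixed models with vector covariates, Jeong and Ghosal (2021) treat spike-and-slab priors with a correctly specified covariance, and Li et al. (2022) analyze a penalized quasi-likelihood. Bai et al. (2019) handle a misspecified working covariance by tempering. For Horseshoe-type priors, van der Pas et al. (2017) prove adaptation in the normal means model, and Song and Liang (2023) obtain regression rates with a small deterministic global scale. None of these results covers the CoMET posterior.

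Our proof rests on two observations. The first is that CoMET's covariance family is closed under adding a multiple of the identity. With a Gaussian design, an error in the fixed effects adds exactly such a multiple, so the true error distribution never needs to be approximated. The second is that halving the global Horseshoe scales acts on the large factor entries like deleting half of the rows at random. This comparison removes a logarithm that a prior-mass argument loses.

The surrounding tools are classical. We use the prior-mass and testing method of Ghosal et al. (2000) and Kleijn and van der Vaart (2006), with square roots of integrated likelihoods as in Walker (2004). Our entropy bound combines the arguments of Warren (1968) and Dudley (1978). Zhang and Kileel (2023) give related bounds for CP tensors.

The paper makes three contributions. Theorem 3.1(a) bounds the risk for every fitted rank that is at least the true rank, which settles the conjecture. Theorem 3.1(b) gives a sharp rate for sparse factors. Theorem 3.2 supplies the matching lower bound. Section 2 recalls the model, Section 3 states the results, and the supplementary material contains the proofs.

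## 2 Methodology

### 2.1 Background

There are $n$ subjects, with $m_i$ observations on subject $i$ and $N=\sum_im_i$ in total. Observation $(i,j)$ has a response $y_{ij}$ and covariates $\mathcal X_{ij}\in\mathbb R^{p_1\times\cdots\times p_D}$ and $\mathcal Z_{ij}\in\mathbb R^{q_1\times\cdots\times q_D}$. The order $D\ge2$ is fixed. Write $p^*=\prod_dp_d$, $p_+=\sum_dp_d$ and $q^*=\prod_dq_d$. Let $X\in\mathbb R^{N\times p^*}$ and $Z_i\in\mathbb R^{m_i\times q^*}$ have the vectorized covariates as rows. The data satisfy

$$y=X\beta^0+\epsilon,\qquad \beta^0=\operatorname{vec}(\mathcal B^0),\tag{1}$$

where $\epsilon$ contains both the random effects and the idiosyncratic errors. In the Gaussian mixed model, the blocks of $\epsilon$ are independent given the $Z_i$, with

$$\epsilon_i\sim\mathcal N\big(0,\ \tau_0^2\{Z_i(\Sigma_D^0\otimes\cdots\otimes\Sigma_1^0)Z_i^\top+I_{m_i}\}\big).\tag{2}$$

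Our upper bounds do not require (2).

### 2.2 The CoMET Posterior

Let $R_d,S_d\in\mathbb R^{k_d\times q_d}$ be the projection matrices, which CoMET draws with independent $\mathcal N(0,1/k_d)$ entries. Let $\Gamma_d\in\mathbb R^{k_d\times k_d}$ be the compressed covariance factors. Put $R^*=R_D\otimes\cdots\otimes R_1$, and define $S^*$ and $\Gamma^*$ likewise. The working model is $y\sim\mathcal N(X\beta,\tau^2V(\Gamma))$, where $V(\Gamma)$ is block diagonal with blocks

$$Z_iS^{*\top}\Gamma^*R^*R^{*\top}\Gamma^{*\top}S^*Z_i^\top+I_{m_i}.$$

The coefficient $\beta=\operatorname{vec}(\mathcal B)$ has the CP form

$$\mathcal B=\sum_{g=1}^K\beta_1^{(g)}\circ\cdots\circ\beta_D^{(g)}.\tag{3}$$

The mode-$d$ factor matrix has columns $\beta_d^{(1)},\dots,\beta_d^{(K)}\in\mathbb R^{p_d}$. The prior is

$$\beta_{dj}^{(g)}\sim\mathcal N(0,\lambda_{gdj}^2\delta_g^2\tau^2),\quad \lambda_{gdj},\delta_g\sim\mathcal C^+(0,1),\quad \tau^2\sim\mathcal{IG}(a_0,b_0),\quad \operatorname{vec}(\Gamma_d)\sim\mathcal N(0,\sigma_d^2I),\tag{4}$$

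with independence at each level. We denote the posterior by $\Pi(\cdot\mid y)$. It is the target of Algorithm 1 of Sarkar et al. (2026), and we do not modify it.

## 3 Theoretical Properties

We measure the sum of the in-sample and out-of-sample errors of a posterior draw:

$$\mathcal R=\mathbb E\int\Big\{\frac1N\|X(\beta-\beta^0)\|^2+\sigma_X^2\|\beta-\beta^0\|^2\Big\}\,d\Pi(\beta\mid y).$$

The expectation is over the data and the projections, and $\sigma_X^2$ is the variance of the entries of $X$. By Jensen's inequality, $\mathcal R$ also bounds the risk of any conditional posterior mean, which is the criterion of Sarkar et al. (2026).

Put $\zeta=\|R^*\|\max_i\|Z_iS^{*\top}\|$, using operator norms. We assume the following.

**(B1)** The entries of $X$ are independent $\mathcal N(0,\sigma_X^2)$ variables, and $X$ is independent of $(\epsilon,Z_1,\dots,Z_n,R^*,S^*)$.

**(B2)** The tensor $\mathcal B^0$ has a representation (3), in which some terms may vanish, whose factor matrices have at most $s$ nonzero entries in total.

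**(B3)** A number $\Lambda\ge\max(N,p^*)$ bounds the absolute values of these entries, and $\mathbb E(\|\epsilon\|+\zeta)^4\le\Lambda^4$.

Assumption (B1) is the fixed-effects design of Sarkar et al. (2026). Assumption (B2) allows the fitted rank to exceed the true rank. Assumption (B3) only defines a scale, which enters the bounds through its logarithm. Write

$$L=\log\Lambda,\qquad \kappa=K+\sum_dk_d^2,\qquad s_*=s+\kappa.$$

The noise enters through the residual variance left by the best compressed covariance:

$$w=\min_\Gamma\frac{\epsilon^\top V(\Gamma)^{-1}\epsilon+2b_0}{N}\,|V(\Gamma)|^{1/N}\exp\Big(\sum_d\frac{\|\Gamma_d\|_F^2}{N\sigma_d^2}\Big),\qquad v=(\mathbb Ew^2)^{1/2}.\tag{5}$$

We have $2b_0/N\le w\le(\|\epsilon\|^2+2b_0)/N$, where the upper bound comes from $\Gamma=0$. Suppose (2) holds and the $Z_i$ have independent $\mathcal N(0,\sigma_Z^2)$ entries. Gaussian fourth moments then give

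$$v\le3\tau_0^2\Big(1+\sigma_Z^2\prod_d\operatorname{tr}\Sigma_d^0\Big)+\frac{2b_0}{N}.\tag{6}$$

Throughout, $C$, $c$ and $N_0$ are positive constants that depend only on $D$, $\sigma_X$ and the hyperparameters in (4), and also on $\gamma$ in part (b) below.

**Theorem 3.1.** *Suppose that (B1)–(B3) hold, $N\ge N_0$ and $s_*L\le N$. Let $\rho=vs_*L/N$.*

*(a) The prediction risk satisfies*

$$\mathcal R\le C\Big[\rho+\frac vN\min\{Kp_+,\ s_*L(K+L)\}\Big].$$

*(b) Fix $\gamma\in(0,1)$. Suppose that $K\le L/\gamma$ and that each mode is either long, meaning $p_d\ge s_*\Lambda^\gamma$, or short, meaning $Kp_d\le s_*/\gamma$. Then $\mathcal R\le C\rho\log(e+\kappa\rho)$. In particular, if $\kappa\rho\le1$, then*

$$\mathcal R\le C\,v\,\frac{\big(s+K+\sum_dk_d^2\big)\log\Lambda}{N}.$$

Part (a) proves the conjecture. We can always take $s\le Kp_+$, so for bounded $v$ the risk vanishes whenever $(Kp_++\sum_dk_d^2)L=o(N)$. The sum of the mode lengths thus replaces their product. The earlier theorem also needs $\sigma_Z^2=O(n^{-1/2}\prod_dk_d^2/q_d^3)$, whereas (6) permits random effects as large as the errors, or larger.

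Part (a) also adapts to the rank. For dense factors of true rank $K_0\le K=O(L)$, it gives the rate $v(K_0p_++\kappa)L/N$, which has the form of Suzuki's rate for independent errors. An unstructured tensor satisfies (B2) with $K=p^*/\max_dp_d$ and $s\le Dp^*$, and the rate is then $v(p^*+\sum_dk_d^2)L/N$.

In part (b), the mode lengths enter only through $L$. Short modes cover features such as the color channel of an image. The next theorem shows that the rate cannot be improved.

**Theorem 3.2.** *In the setting of Theorem 3.1, assume (2). Let $K_0\le\min(K,p_2)$ and $s_0\le K_0p_1/4$ be positive integers with $s_0+(D-1)K_0\le s$. Every estimator $\hat\beta$ satisfies*

$$\sup_{\mathcal B^0}\ \sigma_X^2\,\mathbb E\|\hat\beta-\beta^0\|^2\ge c\,\tau_0^2\,\frac{s_0\log(K_0p_1/s_0)}N,$$

*where the supremum is over the tensors allowed by (B2) and (B3). This holds even if the covariance in (2) is known.*

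Taking $K_0=1$ and $s_0=s-D+1$, and combining Theorem 3.1(b) with (6), gives the following.

**Corollary 3.3.** *Assume (B1), (B2) and (2), with $\tau_0$ fixed, independent $\mathcal N(0,\sigma_Z^2)$ entries in the $Z_i$, and $\sigma_Z^2\prod_d\operatorname{tr}\Sigma_d^0=O(1)$. Let $p=\min_dp_d$, and suppose that $N$, $p^*$, $q^*$, $\sigma_Z$ and the true factor entries are bounded by a fixed power of $p$. If, for a fixed $\gamma>0$,*

$$K=O(\log p),\qquad \kappa=O(s),\qquad D\le s\le p^{1-\gamma},\qquad \kappa s\log p=o(N),$$

*then the maximum risk of CoMET and the minimax risk both have order $s\log(p)/N$.*

Sarkar et al. (2026) recommend logarithmic choices of $K$ and $k_d$. These give $\kappa=O(\log^2p)$, so the condition $\kappa=O(s)$ holds once $s\ge\log^2p$. It always holds when $K$ and the $k_d$ are bounded.

## 4 Discussion

In the regime of Corollary 3.3, compressing the covariance costs at most a constant factor in the risk. The upper bound holds however poorly the compressed covariance approximates the true one. A better approximation improves the bound by lowering $w$ in (5).

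Three limitations remain. First, for dense factors, and for modes that are neither long nor short, the upper and lower bounds can differ by logarithmic factors even when $K=O(L)$. Second, our theorem concerns the implemented prior (4), so it does not formally contain the earlier statement about the truncated entrywise prior. Third, like that statement, it needs a Gaussian design that is independent of the random-effects covariates. The case $\mathcal Z_{ij}=\mathcal X_{ij}$ and the coverage of credible intervals are not addressed here.

# Supplementary Material

## A Upper Bounds for the Prediction Risk

### A.1 Proof of Theorem 3.1

**Conventions.** Write $\Delta=\mathcal B-\mathcal B^0$ and identify tensors with their vectorizations. We take $\sigma_X=1$. In general one replaces $(X,\Delta)$ by $(X/\sigma_X,\sigma_X\Delta)$, which changes only constants.

Except in the final averaging step, $\epsilon$, the $Z_i$ and the projections are fixed, and $\mathbb E$ averages over $X$. In place of the moment condition in (B3), all lemmas assume

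$$\|\epsilon\|+\zeta\le\Lambda,\qquad s_*\le N/\log N.\tag{7}$$

Put $H=s_*L$. Then $w\le\Lambda^2$ and $e^{-H}\le N^{-3}$. We use $\Lambda\ge N\ge N_0$ without comment. A set is *negligible* if its expected posterior probability is at most $Ce^{-2H}$.

**Parametrization.** Put $\omega_g=\tau\delta_g$ and $\beta^{(g)}_{dj}=\omega_g\xi_{gdj}$. The $\xi_{gdj}$ are independent with the standard Horseshoe density $h$. Let

$$\psi=(\tau^2,\Gamma_1,\dots,\Gamma_D),\qquad \Sigma_\psi=\tau^2V(\Gamma),\qquad J(\psi)=\frac{b_0}{\tau^2}+\sum_d\frac{\|\Gamma_d\|_F^2}{2\sigma_d^2}.$$

The prior on $(\psi,\omega,\xi)$ is $e^{-J}Q$, where

$$dQ=\nu(d\psi)\prod_g\frac{2\tau\,d\omega_g}{\pi(\tau^2+\omega_g^2)}\prod_{g,d,j}h(\xi_{gdj})\,d\xi_{gdj},\qquad \nu(d\psi)=c_\nu(\tau^2)^{-a_0-1}d\psi,$$

and $|\log c_\nu|\le C\kappa$. Define

$$f_\psi(r)=(ew)^{N/2}|\Sigma_\psi|^{-1/2}\exp\{-r^\top\Sigma_\psi^{-1}r/2-J(\psi)\},\qquad W(A)=\int_Af_\psi(\epsilon-X\Delta)\,dQ.$$

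Then $\Pi(A\mid y)=W(A)/W$, where $W$ is the integral over the whole space. Maximizing first over $\tau^2$ and using (5) shows that $\max_\psi f_\psi(\epsilon)=1$.

For $t\ge0$, let

$$\psi\oplus t=\big(\tau^2+t,\ \tau(\tau^2+t)^{-1/2}\Gamma_1,\ \Gamma_2,\dots,\Gamma_D\big).$$

This operation satisfies $\Sigma_{\psi\oplus t}=\Sigma_\psi+tI$ and $J(\psi\oplus t)\le J(\psi)$. Hence $f_{\psi,t}=e^{J(\psi\oplus t)-J(\psi)}f_{\psi\oplus t}$ obeys

$$f_{\psi,t}(\epsilon)\le\bar f(\psi):=\min\{1,(ew/\tau^2)^{N/2}e^{-J(\psi)}\}.\tag{8}$$

For fixed $r$, $\alpha>0$ and $t=\|\Delta\|^2$, Lemma A.5 gives

$$\mathbb Ef_\psi(r-X\Delta)^\alpha=f_{\psi,\alpha t}(r)^\alpha\,|I+\alpha t\Sigma_\psi^{-1}|^{(\alpha-1)/2}.\tag{9}$$

**Decomposition of the parameter space.** With $C_1$ as in Lemma A.2, let

$$\mathcal G=\big\{J(\psi)\le\Lambda^2,\ \big|\Sigma_\psi+\|\Delta\|^2I\big|^{1/N}\le C_1w\big\},\qquad \ell=\|\Delta\|^2\operatorname{tr}\big(\Sigma_\psi+\|\Delta\|^2I\big)^{-1}\le N.$$

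The arithmetic-geometric mean inequality gives

$$\|\Delta\|^2\le C_1w\,\ell/N\quad\text{on }\mathcal G.\tag{10}$$

Let $I_d^0$ index the nonzero rows of the true mode-$d$ factor matrix. In part (b), enlarge it to $\{1,\dots,p_d\}$ for short modes. In either case $|I_d^0|\le Cs_*$. Let $\Delta_{d,j}$ be the slice of $\Delta$ whose $d$-th index is $j$. For $j\notin I_d^0$,

$$\Delta_{d,j}=\sum_g\xi_{gdj}x_{gd},\qquad x_{gd}=\omega_g\mathop{\bigcirc}_{d'\ne d}\beta_{d'}^{(g)}.\tag{11}$$

Under the prior, these slices are independent and identically distributed given $\omega$ and the other modes. Put $\varsigma_d=\sum_g\|x_{gd}\|$.

For $M>0$, let $\mathcal C(M)$ be the set of *concentrated* errors, for which some block $I_1\times\cdots\times I_D$ with $|I_d|\le|I_d^0|+M$ carries at least half of $\|\Delta\|^2$. The sets of *diffuse* errors are

$$\mathcal A(d,t,M)=\Big\{t<\|\Delta\|^2\le2t,\ \sum_{j\notin I_d^0}\min\big(\|\Delta_{d,j}\|^2,2t/M\big)\ge\frac t{2D}\Big\}.$$

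Suppose $t<\|\Delta\|^2\le2t$, and form $I_d$ by adding to $I_d^0$ the at most $M$ indices with $\|\Delta_{d,j}\|^2>2t/M$. If this block carries less than half of $\|\Delta\|^2$, then in some mode the remaining slices carry more than $t/(2D)$. Thus

$$\{t<\|\Delta\|^2\le2t\}\subset\mathcal C(M)\cup\bigcup_d\mathcal A(d,t,M).\tag{12}$$

**Conditional bound for part (a).** Assume (7) and $H\le10N$. By Lemma A.2 and the Cauchy–Schwarz inequality, the conditional risk is at most $C\mathcal M^{1/2}$, where

$$\mathcal M=\mathbb E\int\|\Delta\|^4\,d\Pi(\cdot\mid y).$$

The same lemma shows that $\mathcal G^c$ is negligible and that a negligible set contributes at most $Cw^2e^{-H}\le Cw^2/N^2$ to $\mathcal M$.

Let $M$ be a large constant multiple of $H$, and consider the $O(\log N)$ values $t=2^jw/N\le C_1w$, $j\ge0$. By Lemma A.4(a), the union of the corresponding sets $\mathcal A(d,t,M)$ is negligible. By (12) and Lemma A.3, every point outside a negligible set lies in $\mathcal G$ and satisfies

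$$\|\Delta\|^2\le w/N\qquad\text{or}\qquad \ell\le C\big[H+\min\{Kp_+,H(K+L)\}\big].\tag{13}$$

With (10), this proves (a) conditionally, with $w$ in place of $v$.

**Conditional bound for part (b).** The second alternative in (13) now implies $\ell\le C_2HL$. Let $\mathcal G_1=\mathcal G\cap\{\ell\le C_2HL\}$. For constants $C_3$ and $c_3$, put

$$x_0=C_3\log(e+\kappa wH/N),\qquad x=2^jx_0,\qquad t=xwH/N,\qquad M=c_3xs_*,$$

where $j\ge0$. Only $t\le C_1w$ matters.

On $\mathcal G_1\cap\{t<\|\Delta\|^2\le2t\}$ we have $\ell\ge xH/C_1$. Also $\log(e+\kappa t)\le\log x+x/C_3$. By (12), Lemma A.3 and Lemma A.4(b), this set has expected posterior probability at most

$$\exp\Big\{H\Big(C+Cc_3x-\frac x{64C_1}\Big)\Big\}+D\exp\Big\{s_*\Big(C\log x+\frac{Cx}{C_3}-cc_3x\Big)\Big\}+Ce^{-2H}.$$

Choose $c_3$ small and then $C_3$ large. The first two terms are then at most $Ce^{-cx}$. Multiplying by $4t^2$ and summing over $j$ gives $\mathcal M\le C(x_0wH/N)^2$. This proves (b) conditionally, with $w$ in place of $v$.

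**Averaging.** Return to the hypotheses of the theorem, and let $\Lambda'=\|\epsilon\|+\zeta$. When $\Lambda'\le\Lambda^{10}$, apply the conditional bounds with $(\Lambda^{10},\gamma/10)$ in place of $(\Lambda,\gamma)$. Their averages have the required form, because $\mathbb Ew\le v$ and

$$\mathbb E\{w\log(e+\kappa\rho w/v)\}\le\mathbb E\big[w\{\log(e+\kappa\rho)+w/v\}\big]\le2v\log(e+\kappa\rho).$$

When $\Lambda'>\Lambda^{10}$, apply Lemma A.2 with $\Lambda'$ in place of $\Lambda$. Since $s_*/N\le1/\log N$, the conditional risk is at most $Cw(\Lambda')^{Cs_*/N}\le C(\Lambda')^3$. By (B3), this event contributes at most $C\Lambda^{-6}\le Cv/N$. ∎

### A.2 Localization of the Posterior

Let $\Psi$ be the box on which $\Lambda^{-3}\le\tau^2\le\Lambda^3$ and all entries of the $\Gamma_d$ lie in $[-\Lambda^2,\Lambda^2]$. It contains $\{J\le\Lambda^2,\tau^2\le\Lambda^3\}$, and $\nu(\Psi)\le e^{CH}$. On $\mathcal G$ we have $\tau^2+\|\Delta\|^2\le C_1w\le\Lambda^3$, so $\psi\oplus t\in\Psi$ for $0\le t\le\|\Delta\|^2$.

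On $\Psi$ we have $\Sigma_\psi\succeq\Lambda^{-3}I$. Because $\zeta\le\Lambda$ and $\kappa\le\Lambda$, the partial derivatives of $\Sigma_\psi$ have operator norm at most $\Lambda^C$. Therefore

$$\|\nabla_{\psi,r}\log f_\psi(r)\|\le\Lambda^C(1+\|r\|^2),\qquad\psi\in\Psi.\tag{14}$$

**Lemma A.1.** *We have $\int\bar f\,d\nu\le e^{CH}$, $\int_{J>\Lambda^2}\bar f\,d\nu\le e^{-\Lambda^2/8}$ and $\mathbb EW^{-1}\le e^{CH}$. Every set $A$, possibly depending on $X$, satisfies*

$$\mathbb E\Pi(A\mid y)\le e^{CH}\{\mathbb EW(A)^{1/2}\}^{1/2}\le e^{CH}\{\mathbb EW(A)\}^{1/4}.\tag{15}$$

*If $A$ does not depend on $X$ and has prior probability at most $\varepsilon$ given any $(\psi,\omega)$, then*

$$\mathbb E\Pi(A\mid y)\le e^{CH}\varepsilon^{1/4}.\tag{16}$$

*Proof.* If $J>\Lambda^2$, then $ew/\tau^2\le ewJ/b_0\le J^3$ and $N\le J^{1/2}$. Hence $\bar f\le e^{-\Lambda^2/4}e^{-J/2}$. Since $\int e^{-J/2}d\nu\le C^\kappa$, the second claim follows. If $\tau^2>\Lambda^3$, then $\bar f\le e^{-J}$, which has integral one. All other $\psi$ lie in $\Psi$, so the first claim follows. These bounds also give $\bar f<1$ outside $\Psi$. A maximizer $\hat\psi$ of $f_\psi(\epsilon)$ therefore lies in $\Psi$.

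Take a cube in $\Psi$ with vertex $\hat\psi$ and side $\Lambda^{-C_4}$. Its $\nu$-measure is at least $e^{-CH}$. Put $\eta=\Lambda^{-C_4}/(1+\|X\|)$. If every factor entry is within $\eta$ of its true value, then $\|\Delta\|\le\sqrt{p^*}KD(2\Lambda)^{D-1}\eta$. For large $C_4$, (14) then gives $f_\psi(\epsilon-X\Delta)\ge e^{-1}$ throughout the cube.

We bound the prior probability of such factors given $\psi\in\Psi$. Let $n_1=Kp_+\le D\Lambda^2$, and restrict each $\omega_g$ to $[\eta/(2n_1),\eta/n_1]$. Each restriction has probability at least $\eta^C$. By (20) below, the true zeros are then all matched to within $\eta$ with probability at least $(1-1/n_1)^{n_1}\ge1/4$. Each nonzero entry is matched with probability at least $\eta^C$.

It follows that $W^{-1}\le e^{CH}(1+\|X\|)^{Cs_*}$. The Gaussian moment bound $(\mathbb E\|X\|^k)^{1/k}\le(kNp^*)^{1/2}$, $k\ge2$, yields $\mathbb EW^{-1}\le e^{CH}$.

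For (15), apply the Cauchy–Schwarz inequality to $\Pi(A\mid y)\le W(A)^{1/4}W^{-1/4}$. For (16), note that (8) and (9) give $\mathbb EW(A)\le\varepsilon\int\bar f\,d\nu$. ∎

**Lemma A.2.** *Let $F=\|X\Delta\|^2/(N\|\Delta\|^2)$. Then*

$$\mathbb E\int\|\Delta\|^8d\Pi(\cdot\mid y)\le Cw^4e^{CH/N},\qquad \mathbb E\int F^2d\Pi(\cdot\mid y)\le C(1+H/N)^2.$$

*If $H\le10N$, then $\mathcal G^c$ is negligible for a suitable constant $C_1$.*

*Proof.* Let $A_x=\{|\Sigma_\psi+\|\Delta\|^2I|^{1/N}>xw\}$. On this set, (9) gives $\mathbb Ef_\psi(\epsilon-X\Delta)\le(e/x)^{N/2}e^{-J(\psi)}$. Since $e^{-J}Q$ is a probability measure, (15) yields

$$\mathbb E\Pi(A_x\mid y)\le e^{CH}(e/x)^{N/8}.$$

The set $A_x$ contains $\{\|\Delta\|^2>xw\}$, so integrating this tail proves the first bound. It also shows that $A_{C_1}$ is negligible when $H\le10N$ and $C_1$ is large. The set $\{J>\Lambda^2\}$ is negligible by Lemma A.1.

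Multiplying the $\mathcal N(0,tI_N)$ density by $\exp\{\|z\|^2/(4t)\}$ gives $2^{N/2}$ times the $\mathcal N(0,2tI_N)$ density. With $t=\|\Delta\|^2$, this shows that

$$\mathbb E\{f_\psi(\epsilon-X\Delta)e^{NF/4}\}=2^{N/2}f_{\psi,2t}(\epsilon)\le2^{N/2}\bar f(\psi).$$

Hence $\mathbb E\Pi(F>x\mid y)\le e^{CH}2^{N/8}e^{-Nx/16}$, and the second bound follows by integration. ∎

### A.3 Upper Bound for Concentrated Errors

**Lemma A.3.** *For $M,x>0$,*

$$\mathbb E\Pi\big(\mathcal G\cap\mathcal C(M)\cap\{\ell\ge x\}\mid y\big)\le\exp\big[CH+C\min\{Kp_+,(s_*+M)(K+L)\}-x/64\big].$$

*Proof.* We may assume $x\le N$. With $\mathcal U$ as in Lemma A.7, the set is covered by

$$A_u=\mathcal G\cap\{\ell\ge x,\ \langle u,\Delta\rangle\ge\|\Delta\|/2\},\qquad u\in\mathcal U.$$

By (15) and subadditivity of the square root, it suffices to prove $\mathbb EW(A_u)^{1/2}\le e^{CH-x/32}$.

Put $G=Xu$, $a=\langle u,\Delta\rangle$ and $\psi'=\psi\oplus(\|\Delta\|^2-a^2)$. The vector $X(\Delta-au)$ is independent of $G$, so (9) gives

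$$\mathbb E\{f_\psi(\epsilon-X\Delta)\mid G\}\le f_{\psi'}(\epsilon-aG).$$

Let $\mathcal P\subset\Psi\times[0,\Lambda^2]$ be the set of pairs $(\psi',a)$ arising from $A_u$. By the conditional Jensen inequality,

$$\mathbb EW(A_u)^{1/2}\le\nu(\Psi)^{1/2}\,\mathbb E\sup_{\mathcal P}f_{\psi'}(\epsilon-aG)^{1/2}.$$

For each point of $\mathcal P$, (8) and (9) with $\alpha=1/2$ give

$$\mathbb Ef_{\psi'}(\epsilon-aG)^{1/2}\le\Big|I+\frac{a^2}2\Sigma_{\psi'}^{-1}\Big|^{-1/4}\le\exp\Big\{-\frac{a^2}8\operatorname{tr}(\Sigma_{\psi'}+a^2I)^{-1}\Big\}\le e^{-x/32}.$$

Here we used $\log(1+z)\ge z/(1+z)$, $\Sigma_{\psi'}+a^2I=\Sigma_\psi+\|\Delta\|^2I$ and $a^2\ge\|\Delta\|^2/4$.

Take a maximal $\Lambda^{-C_5}$-separated subset of $\mathcal P$. It has at most $\Lambda^{C\kappa}\le e^{CH}$ points. If $C_5$ is large and $\|G\|\le\Lambda$, then (14) bounds the supremum by $e$ times the maximum over this subset. This event therefore contributes at most $e^{CH-x/32}$.

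On the complementary event, use $f_{\psi'}\le\Lambda^{CN}$ and $\mathbb P(\|G\|>\Lambda)\le2^{N/2}e^{-\Lambda^2/4}$. The contribution is at most $e^{-N}\le e^{-x/32}$. ∎

### A.4 Upper Bound for Diffuse Errors

**Lemma A.4.** *Let $t,M>0$ and let $d_0$ be a mode.*

*(a) We have $\mathbb E\Pi(\mathcal A(d_0,t,M)\mid y)\le e^{CH-cM}$.*

*(b) Under the conditions on $K$ and the modes in Theorem 3.1(b),*

$$\mathbb E\Pi(\mathcal A(d_0,t,M)\cap\mathcal G_1\mid y)\le Ce^{-2H}+\exp\{Cs_*\log(e+\kappa t)-cM\}.$$

*Proof.* Part (a) follows from (11), Lemma A.6(a) and (16). For part (b), we map diffuse errors to parameters that have comparable integrated likelihood and much more prior mass.

**Step 1: typical factors.** Put $n_0=s_*\Lambda^{\gamma/4}$. Let $\Theta_d=p_d/n_0$ for long modes and $\Theta_d=0$ for short modes. Call $\xi_{gdj}$ *large* if $|\xi_{gdj}|>\Theta_d$. In a long mode, (20) shows that this has probability $\eta_d\in[cn_0/p_d,n_0/p_d]$. Consequently

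$$\eta_d\le\Lambda^{-3\gamma/4},\qquad p_dK^2\eta_d^2\Lambda^{\gamma/4}\le s_*.\tag{17}$$

Let $\xi_{gd}=(\xi_{gdj})_j$, and let $\xi_{gd}^{\rm sm}$ be this vector with its large entries set to zero. Let $n_{dj}$ count the large entries in row $j$ of mode $d$, and put

$$\chi=\sum_d\Big\{\sum_{j\in I_d^0}n_{dj}+\sum_{j\notin I_d^0}(n_{dj}-1)_+\Big\}.$$

Define $\mathcal A'$ as the part of $\mathcal A(d_0,t,M)\cap\mathcal G_1$ on which, for all $g$ and all long $d$,

$$\|\xi_{gd}^{\rm sm}\|\le\frac{Cp_d}{\sqrt{n_0}},\qquad \|\xi_{gd}\|\ge\frac{cp_d}{\sqrt{n_0}},\qquad p_d\varsigma_d\le C_6\sqrt{tH},\qquad \chi\le C_6s_*.\tag{18}$$

We check that the remaining part is negligible. The sum $\sum_j\min(1,\xi_{gdj}^2/\Theta_d^2)$ has mean at most $2n_0$, and the number of large entries of $\xi_{gd}$ has mean at least $cn_0$. By Chernoff's bounds, the first two inequalities fail with prior probability at most $2KDe^{-cn_0}$.

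By Lemma A.6(b) with $x=H$, the probability that $\|\Delta\|^2\le2t$ and the third inequality fails in mode $d$ is at most $\exp\{2H-c\min(p_d,C_6H)\}$.

For the fourth inequality, put $z=\Lambda^{\gamma/4}$. In a long mode $n_{dj}$ is binomial with parameters $(K,\eta_d)$, and $K\eta_dz\le1/2$. Thus $z^{n_{dj}}$ has mean at most $e^{1/2}$, and $z^{(n_{dj}-1)_+}$ has mean at most $1+2K^2\eta_d^2z$. Short modes contribute at most $Ds_*/\gamma$ to $\chi$. By (17) and Markov's inequality, $\chi>C_6s_*$ has probability at most $\exp\{Cs_*-(C_6-D/\gamma)\gamma H/4\}$.

All these bounds hold given $(\psi,\omega)$. Since $p_d\ge n_0$ in long modes and $n_0/H\to\infty$, (16) proves negligibility for large $C_6$. It remains to bound $\mathbb E\Pi(\mathcal A'\mid y)$.

**Step 2: the map.** Delete each row $(d,j)$ with $j\notin I_d^0$ independently with probability $1/2$, and let $T$ be the set of deleted rows. Setting these rows of the factor matrices to zero produces an error $\Delta^-$. It equals $\Delta$ with the corresponding slices set to zero. Put

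$$t'=\|\Delta-\Delta^-\|^2,\qquad \psi'=\psi\oplus t',\qquad \omega'=\omega/2.$$

For large entries in undeleted rows, set $\xi'_{gdj}=2\xi_{gdj}$, so that the factor entry is unchanged. For all other entries, set $\xi'_{gdj}=\tilde\xi_{gdj}$, where the $\tilde\xi_{gdj}$ are fresh independent draws from $h$ conditioned on $[-2\Theta_d,2\Theta_d]$. Fresh draws are needed only in long modes. Let $\Delta'$ be the error determined by $(\omega',\xi')$.

Let $\mathcal E_T$ be the event

$$\sum_{j:(d_0,j)\in T}\min\big(\|\Delta_{d_0,j}\|^2,2t/M\big)\ge\frac t{4D}.$$

By symmetry between deleted and undeleted rows, each point of $\mathcal A'$ lies in $\mathcal E_T$ with probability at least $1/2$. On $\mathcal A'\cap\mathcal E_T$ we have $t/(4D)\le t'\le2t$. Let $\tilde{\mathcal E}$ be the event that $\|\tilde\xi_{gd}\|\le Cp_d/\sqrt{n_0}$ for all $g$ and all long $d$. By Chernoff's bound, it has probability at least $1/2$.

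Let $\mu$ be the product of $Q$ and the laws of $T$ and $\tilde\xi$, restricted to $\mathcal A'\cap\mathcal E_T\cap\tilde{\mathcal E}$ and weighted by $e^{J(\psi')-J(\psi)}\le1$. Its total mass is at most $\nu(\Psi)$.

On this event, compare the factors that define $\Delta'$ and $\Delta^-$. They agree in short modes. In a long mode, (18) shows that they differ in norm by at most $C\omega_gp_d/\sqrt{n_0}\le C\|\beta_d^{(g)}\|$. Changing one mode at a time and summing over $g$ gives

$$\|\Delta'-\Delta^-\|^2\le\frac C{n_0}\Big(\sum_{d\text{ long}}p_d\varsigma_d\Big)^2\le\frac{CtH}{n_0}\le\frac t{L^5}.\tag{19}$$

Define

$$W_1=\int f_{\psi'}(\epsilon-X\Delta^-)\,d\mu,\qquad W_2=\int f_{\psi'}(\epsilon-X\Delta')\,d\mu.$$

**Step 3: deletion is a conditional expectation.** Fix $T$ and let $W_T=W(\mathcal A'\cap\mathcal E_T)$. Let $\bar W_T$ be its conditional expectation given the columns of $X$ that lie in no deleted slice. By (9),

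$$\bar W_T=\int_{\mathcal A'\cap\mathcal E_T}f_{\psi,t'}(\epsilon-X\Delta^-)\,dQ,$$

so $\mathbb E_T\bar W_T\le2W_1$. The variable $U=\mathbb E_T(W_T/\bar W_T)$, with $0/0=0$, satisfies $\mathbb EU\le1$. Since $W_T\le W(\mathcal A')$, the Cauchy–Schwarz inequality gives

$$\tfrac14W(\mathcal A')^2\le(\mathbb E_TW_T)^2\le U\,\mathbb E_T(W_T\bar W_T)\le2U\,W(\mathcal A')\,W_1.$$

Hence $W(\mathcal A')\le8UW_1$.

**Step 4: resampling changes the integral little.** Put $\alpha=L^2$. Hölder's inequality gives $W_1\le W_2^{1-1/\alpha}W_3^{1/\alpha}$, where

$$W_3=\int f_{\psi'}(\epsilon-X\Delta^-)^\alpha f_{\psi'}(\epsilon-X\Delta')^{1-\alpha}\,d\mu.$$

Let $\Omega=\Sigma_{\psi'}^{-1}$ and $\Delta''=\alpha(\Delta^--\Delta')$. Completing the square bounds the integrand by

$$f_{\psi'}\big(\epsilon-X(\Delta'+\Delta'')\big)\exp\{\|\Omega^{1/2}X\Delta''\|^2/2\}.$$

By (19), $\|\Delta''\|^2\le t/L\le t'/4$ and $\|\Delta'+\Delta''\|^2\le3t$. By (8) and (9), the first factor has second moment at most $|I+6t\Omega|^{1/2}\le\exp(3t\operatorname{tr}\Omega)$. Since $\|\Omega\|\le1/t'$, the second factor has second moment

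$$\big|I-2\|\Delta''\|^2\Omega\big|^{-1/2}\le\exp(2\|\Delta''\|^2\operatorname{tr}\Omega).$$

Finally, $t'\ge\|\Delta\|^2/(8D)$ implies $t\operatorname{tr}\Omega\le8D\ell\le CHL$. Therefore $\mathbb EW_3\le e^{CHL}$.

**Step 5: the gain in prior mass.** We show that the image of $\mu$ under $(\psi',\omega',\xi')$ is at most $\varepsilon Q$, where

$$\varepsilon=\exp\{Cs_*\log(e+\kappa t)-cM\}.$$

This implies $W_2\le\varepsilon W$. To prove it, we integrate a nonnegative function of $(\psi',\omega',\xi')$ against $\mu$ in three stages.

First fix $(\omega,\xi,T,\tilde\xi)$, which fixes $t'$, and change variables from $\psi$ to $\psi'$. With $b=1+t'/\tau^2$, this map is injective and has Jacobian $b^{-k_1^2/2}$. The density of $Q$ in $(\psi,\omega)$ is at most $b^{a_0+1+K/2}$ times its value at $(\psi',\omega/2)$. Moreover,

$$J(\psi)-J(\psi')\ge\frac{b_0(b-1)^2}{bt'},$$

which is at least $b_0b/(8t)$ when $b\ge2$. Including the weight in $\mu$, the total factor is at most

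$$2^{C\kappa}+\sup_{b\ge2}b^{C\kappa}e^{-b_0b/(8t)}\le\exp\{C\kappa\log(e+\kappa t)\}.$$

Now drop all restrictions except three: the event $\mathcal E_T$, the bound $\sum_{j:(d_0,j)\in T}\|\Delta_{d_0,j}\|^2\le2t$, and the bound $\chi'\le C_6s_*$. Here $\chi'$ is $\chi$ computed from $\xi'$ with thresholds $2\Theta_d$, so that $\chi'\le\chi$.

Second, fix $(\psi',\omega)$ and integrate over the deleted rows of $\xi$ in mode $d_0$, given everything else. The array $\xi'$ does not depend on these rows. By (11) and Lemma A.6(a), the first two restrictions contribute a factor of at most $e^{-cM}$.

Third, compare the unrestricted law of $\xi'$ with the prior law of $\xi$. Both have independent rows. In a long mode, write $\eta=\eta_d$ and $\eta'=\mathbb P(|\xi_{gdj}|>2\Theta_d)\le\eta$. Within an undeleted row, a retained entry contributes the density $h(x/2)/2\le2h(x)$, and a replaced entry contributes $(1-\eta)h(x)/(1-\eta')\le h(x)$. The density ratio of a row with $k$ entries above $2\Theta_d$ in absolute value is therefore bounded as follows.

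- If $j\in I_d^0$, the ratio is at most $2^k$. This includes all rows of short modes.
- If $j\notin I_d^0$ and $k\ge1$, the row was not deleted, so the ratio is at most $2^{k-1}$.
- If $j\notin I_d^0$ and $k=0$, the ratio is
$$\frac{1+(1-\eta)^K}{2(1-\eta')^K}\le\exp(CK^2\eta^2),$$
because $\eta'\le\eta/2+C\eta^2$ by (21) below.

By (17), the full density ratio is at most $2^{\chi'}e^{Cs_*}$, which is at most $e^{Cs_*}$ under the remaining restriction. The substitution $\omega'=\omega/2$ contributes $2^K$. This proves the claim.

**Step 6: conclusion.** We may assume $\varepsilon\le1$. Steps 3–5 give

$$\Pi(\mathcal A'\mid y)\le8U\varepsilon^{1/2}(W_3/W)^{1/\alpha}.$$

By Hölder's inequality and Lemma A.1,

$$\mathbb E(W_3/W)^{1/\alpha}\le(\mathbb EW_3\cdot\mathbb EW^{-1})^{1/\alpha}\le e^{CHL/L^2}=e^{Cs_*}.$$

A probability is at most its square root. The Cauchy–Schwarz inequality and $\mathbb EU\le1$ therefore give $\mathbb E\Pi(\mathcal A'\mid y)\le e^{Cs_*}\varepsilon^{1/4}$, as required. ∎

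### A.5 Auxiliary Lemmas

**Lemma A.5.** *Let $\phi(\cdot\,;\Sigma)$ be the $\mathcal N(0,\Sigma)$ density on $\mathbb R^N$, and let $G\sim\mathcal N(0,I_N)$. For $\alpha>0$ and $t\ge0$,*

$$\mathbb E\phi(r-\sqrt t\,G;\Sigma)^\alpha=\phi(r;\Sigma+\alpha tI)^\alpha\,|I+\alpha t\Sigma^{-1}|^{(\alpha-1)/2}.$$

*Proof.* We have $\phi(r;\Sigma)^\alpha=c_{\alpha,N}|\Sigma|^{(1-\alpha)/2}\phi(r;\Sigma/\alpha)$. Taking the expectation replaces $\Sigma/\alpha$ by $(\Sigma+\alpha tI)/\alpha$ in the last factor. Now apply the same identity to $\Sigma+\alpha tI$. ∎

A standard Horseshoe variable is $\xi=\lambda z$, with $\lambda$ half-Cauchy and $z$ standard normal. Thus $\mathbb P(|\xi|>x)=(2/\pi)\mathbb E\arctan(|z|/x)$. Also, $h$ decreases in $|x|$, and the density of $2\lambda$ is at most twice that of $\lambda$. For $x>0$, these facts give

$$c\min(1,1/x)\le\mathbb P(|\xi|>x)\le1/x,\qquad h(x/2)\le4h(x),\qquad h(x)\ge\frac c{1+x^2},\tag{20}$$

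$$\mathbb P(|\xi|>x)=(2/\pi)^{3/2}x^{-1}+O(x^{-3}).\tag{21}$$

Integrating the upper tail bound gives $\mathbb E\min(1,a^2\xi^2)\le2a$ for $a\ge0$.

**Lemma A.6.** *Let $Y_1,\dots,Y_k$ be independent copies of $Y=\sum_g\xi_gx_g$, where the $x_g$ are fixed vectors and the $\xi_g$ are independent with density $h$. Put $\varsigma=\sum_g\|x_g\|$. For all $t,M,x>0$:*

*(a)* $\mathbb P\big\{\sum_j\|Y_j\|^2\le2t,\ \sum_j\min(\|Y_j\|^2,2t/M)\ge t/(4D)\big\}\le e^{-cM}$.

*(b)* $\mathbb P\big\{\sum_j\|Y_j\|^2\le2t\big\}\le\exp\{2x-ck\min(1,\varsigma\sqrt{x/t})\}$.

*Proof.* Lévy's inequality for independent symmetric vectors states that $\mathbb P(\max_g\|\xi_gx_g\|>u)\le2\mathbb P(\|Y\|>u)$ (Ledoux and Talagrand, 1991, Proposition 2.3). With (20), it gives

$$\mathbb P(\|Y\|>u)\ge c\min(1,\varsigma/u).\tag{22}$$

Averaging over the signs of the $\xi_g$ and using concavity gives

$$\mathbb E\min(1,\|Y\|^2/u^2)\le\sum_g\mathbb E\min(1,\xi_g^2\|x_g\|^2/u^2)\le2\varsigma/u.\tag{23}$$

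For (a), take $u^2=2t/M$ and $b\ge1$. Put $U_j=\min(1,\|Y_j\|^2/u^2)$ and $B_j=1\{\|Y_j\|>bu\}$. By (22) and (23), $\mathbb EB_j\ge c_1\mathbb EU_j/b$ for an absolute constant $c_1\le1$. With $\theta=c_1/(8b)$,

$$(\mathbb Ee^{\theta U_j-B_j})^2\le\mathbb Ee^{2\theta U_j}\,\mathbb Ee^{-2B_j}\le\exp(4\theta\,\mathbb EU_j-\mathbb EB_j/2)\le1.$$

On the event in (a), $\sum_jU_j\ge M/(8D)$ and $\sum_jB_j\le M/b^2$. Choosing $b=128D/c_1$ and applying Markov's inequality bounds its probability by $e^{-M/b^2}$.

For (b), put $B_j=1\{\|Y_j\|^2>t/x\}$. The event forces $\sum_jB_j\le2x$, so its probability is at most $e^{2x}(\mathbb Ee^{-B_1})^k\le\exp(2x-k\,\mathbb EB_1/2)$. Now apply (22). ∎

**Lemma A.7.** *There is a set $\mathcal U$ of unit tensors with $\log|\mathcal U|\le C\min\{Kp_+,(s_*+M)(K+L)\}$ such that every error $\Delta$ in $\mathcal C(M)$ satisfies $\langle u,\Delta\rangle\ge\|\Delta\|/2$ for some $u\in\mathcal U$.*

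*Proof.* It suffices to use blocks of the largest permitted size. There are at most $\min\{2^{p_+},\Lambda^{Cs_*+M}\}$ of them. The tensors of CP rank at most $2K$ supported on one block are the image of a polynomial map of degree $D$ in $k=2K\sum_d|I_d|$ variables. Among these tensors, take a maximal family of unit tensors with pairwise angles above $\pi/4$, and let $\mathsf P$ be its size.

A standard Gaussian linear functional gives two members opposite signs with probability at least $1/4$. By a union bound, some $k'=\max(k,\lceil8\log\mathsf P\rceil)$ linear functionals give all members distinct vectors of nonzero signs.

Warren (1968, Theorem 3) shows that $k'\ge k$ polynomials of degree at most $D$ in $k$ variables produce at most $(4eDk'/k)^k$ such sign vectors. Thus $x=k^{-1}\log\mathsf P$ satisfies $x\le\log\{4eD(8x+1)\}$, and so $\log\mathsf P\le Ck$.

Let $\mathcal U$ be the union of these families over all blocks. Suppose the restriction $\Delta_I$ of $\Delta$ to a block carries half of $\|\Delta\|^2$. It has CP rank at most $2K$, so some $u$ supported on that block is within angle $\pi/4$ of it. Then $\langle u,\Delta\rangle\ge\|\Delta_I\|/\sqrt2\ge\|\Delta\|/2$. ∎

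## B Proof of Theorem 3.2

This is the standard reduction to sparse regression. Since $s_0\le K_0p_1/4$, Lemma 4.10 of Massart (2007) provides a set $\mathcal T\subset\{0,1\}^{p_1\times K_0}$ whose members have $s_0$ ones and pairwise Hamming distances above $s_0/2$, with

$$\log|\mathcal T|\ge0.233\,s_0\log(K_0p_1/s_0).$$

Let $e_g$ denote the coordinate vectors. For $\theta\in\mathcal T$, put

$$\mathcal B^\theta=a\sum_{g=1}^{K_0}\theta_{\cdot g}\circ e_g\circ e_1\circ\cdots\circ e_1,\qquad a^2=\frac{\tau_0^2\log(K_0p_1/s_0)}{10N\sigma_X^2}.$$

These tensors satisfy (B2). They also satisfy (B3), because $\tau_0^2\le\Lambda^2/N$ and $\log(K_0p_1)\le L\le N$ imply $a\le\Lambda$. Their pairwise squared distances lie in $[a^2s_0/2,\ 2a^2s_0]$.

The covariance in (2) is at least $\tau_0^2I$. The Kullback–Leibler divergence between any two of the corresponding data distributions is therefore at most $N\sigma_X^2a^2s_0/\tau_0^2\le\frac12\log|\mathcal T|$. Under this bound, Birgé's form of Fano's inequality (Massart, 2007, Corollary 2.18) shows that every rule for identifying $\theta$ errs with probability at least $1/(2e+1)$ for some $\theta$.

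Apply this to the rule that selects the $\mathcal B^\theta$ nearest to $\hat\beta$. Whenever that rule errs, $\|\hat\beta-\operatorname{vec}(\mathcal B^\theta)\|^2\ge a^2s_0/8$. The maximum risk is thus at least $\sigma_X^2a^2s_0/\{8(2e+1)\}$, which is the stated bound. ∎
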